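# Fusing in the Middle: Plateaus of Multi-Output Multimodal Deep Linear Networks under λ-Balanced Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multimodal deep linear network with a scalar output, later fusion prolongs the phase in which only one modality is used. We ask where to fuse when there are several outputs. A second plateau then appears, in which the modalities share a single channel of the post-fusion layers, and earlier fusion prolongs it. We study gradient flow at depth $L\ge4$ with fusion at layer $L_f$, full-rank inputs, and a generic target of rank at least two. For almost every λ-balanced initialization of scale $\epsilon\to0$ in which the fusion layer is the smallest layer, we prove that the time from the first drop of the loss to near-optimality is
$$\Theta\big(\epsilon^{\,2-\max(L_f,\;L+1-L_f)}\big).$$
This time is shortest for fusion in the middle, and has the same order for early and late fusion. Under intermediate fusion it is negligible next to the initial plateau, so all singular modes are learned together. That conclusion also holds on an open set of initializations. A further plateau of the initial order can occur only if certain matrices, one for each modality, share an invariant subspace.

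## 1. Introduction

The designer of a multimodal network has to decide where its input streams meet. Zhang, Latham and Saxe (2024) studied this choice in deep linear networks with two modalities and a scalar output. They calculated how long the network relies on one modality, and found that this unimodal phase lengthens as fusion moves toward the output. By that measure early fusion is best. They closed with the hypothesis that the practical choice is a trade-off, and used a nonlinear task to illustrate an opposing force.

We show that an opposing force is present in the linear model itself once it has two outputs. With a scalar output, one channel through the post-fusion layers is enough. With several outputs, further channels must be opened, and each takes longer when more layers are shared.

One might expect every new channel to cost as much as the first, as it does in a fully connected network. Separate encoders change this. A channel opened by one modality helps another encoder to learn a feature. That feature, which is not yet used independently, then helps to open another channel. Each of these steps involves only the layers on one side of the fusion point. For generic data, we prove that the full depth has to be paid for only once.

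Our contributions concern gradient flow with full-rank inputs, from the small initializations defined in Section 2.3.

(i) We characterize the maps at which neither kind of help is available, and show that generically there are none besides zero and the optimum.

(ii) For almost every λ-balanced initialization, we determine the order of the time between the first and last drops of the loss. The middle layer minimizes it.

(iii) For two scalar modalities and $3\le L_f\le L-2$, we identify a unimodal phase and a collapsed phase. The product of their durations has an order independent of $L_f$.

(iv) We give tasks on which intermediate fusion beats both early and late fusion in total training time, by an arbitrarily large factor.

### 1.1 Related Work

The closest work is Zhang et al. (2024), whose architecture we use. Their leading-order calculation, made under a balanced rank-one ansatz, gives a unimodal phase of order $\epsilon^{2-L_f}$ for $L_f\ge3$. They also observed that shared layers let the stronger modality help the weaker one. Shi et al. (2022) and Saxe et al. (2022) analyzed parallel and shared pathways through reductions that decouple singular modes. The effect studied here comes from coupling between modes. Nagrani et al. (2021) found middle fusion effective in transformers, and Chaudhuri et al. (2025) linked modality collapse to rank bottlenecks in the fusion head.

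Fully connected linear networks learn one mode at a time from small initialization (Saxe et al., 2014; Li et al., 2021; Jacot et al., 2021; Zhang et al., 2025). Kumar and Haupt (2025a,b) studied escape from saddles through gradient ascent on a homogeneous correlation function, a reduction that we use for the first transition. Rawal and DeWeese (2026) proved for scalar outputs that a first escape involving $k\ge3$ small layers takes time $\Theta(\epsilon^{2-k})$. These escape results are local. We need to control all later saddles, without knowing which are visited or in what state the network reaches them.

Global guarantees follow from layer imbalance (Min et al., 2023). Those rates scale as $\epsilon^{2L-2}$, which is too coarse to detect the fusion layer. We instead prove an inequality for a chain of layers driven by an arbitrary signal. It is inspired by the mirror-flow descriptions of diagonal networks (Woodworth et al., 2020) and of singular values in two-layer networks (Varre et al., 2023), and by the singular value calculus of Arora et al. (2019). The λ-balanced condition comes from work on two-layer networks (Tarmoun et al., 2021; Dominé et al., 2025).

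## 2. Problem Setup

### 2.1 Multimodal Data

The input $x=[x_1,\dots,x_M]$ has $M\ge2$ modalities $x_m\in\mathbb R^{d_m}$, and the target is $y\in\mathbb R^K$. With $\langle\cdot\rangle$ the dataset average, put
$$\Sigma=\langle xx^\top\rangle,\qquad \Sigma_{yx}=\langle yx^\top\rangle=[\Sigma_{yx_1},\dots,\Sigma_{yx_M}].$$
We assume throughout that $\Sigma\succ0$ and $\Sigma_{yx}\ne0$. Correlations within and across modalities are otherwise arbitrary.

The loss of a map $W=[W_1,\dots,W_M]$ is $\mathcal L(W)=\frac12\langle\|y-Wx\|^2\rangle$. Its minimizer and its negative gradient are
$$W^*=\Sigma_{yx}\Sigma^{-1},\qquad G=[G_1,\dots,G_M]=\Sigma_{yx}-W\Sigma .$$
Unmarked norms are Frobenius norms, and $\sigma_2$ denotes the second largest singular value.

### 2.2 Multimodal Fusion Linear Network

The network has depth $L\ge3$ and fuses at layer $L_f\in\{1,\dots,L\}$. Write
$$L_h=L+1-L_f,\qquad \ell=\max(L_f,L_h).$$
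It has three parts:

- **Encoders** $E_m=A_{m,1}\cdots A_{m,L_f-1}$, with square factors of size $n_m\ge d_m$.
- A **fusion layer** $V=[V_1,\dots,V_M]$, with $V_m\in\mathbb R^{n\times n_m}$.
- A **head** $H=B_{L_h-1}\cdots B_1$, with square factors of size $n\ge K$.

Empty products are identities. The total map $W_m$ is the top-left $K\times d_m$ block of $HV_mE_m$. Thus inputs are padded with zeros, and only $K$ outputs are read. The unused columns of the first layers and unused rows of the last layer neither move nor affect training. We pad $G_m$ with zeros when multiplying it by layers.

Early fusion, $L_f=1$, is a fully connected network. Late fusion is $L_f=L$.

### 2.3 Gradient Descent Dynamics

The weights $\theta$ follow the gradient flow $\dot\theta=-\nabla_\theta\mathcal L$. We group them into *chains* $(Z_1,\dots,Z_k)$ that run outward from the fusion layer. Each chain receives a *signal* $X$.

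| Chain | Layers | Length $k$ | Signal $X$ |
|---|---|---|---|
| encoder $m$ | $V_m^\top,A_{m,1}^\top,A_{m,2}^\top,\dots$ | $L_f$ | $G_m^\top H$ |
| head | $V,B_1,B_2,\dots$ | $L_h$ | $[G_1E_1^\top,\dots,G_ME_M^\top]$ |

In every chain,
$$\dot Z_l=(Z_k\cdots Z_{l+1})^\top X\,(Z_{l-1}\cdots Z_1)^\top. \tag{1}$$
Hence the imbalances $D_l=Z_{l+1}^\top Z_{l+1}-Z_lZ_l^\top$ are conserved (Du et al., 2018).

**Initialization.** We set $\theta(0)=\epsilon\bar\theta$ and let $\epsilon\to0$.

- We call $\bar\theta$ *tapered* if $D_1\succ0$ and all $D_l\succeq0$ in every chain of length at least two. The tapered initializations contain a nonempty open set.
- We call $\bar\theta$ *λ-balanced* if it is tapered and each $D_l$ is a multiple $\lambda_lI$ of the identity.

For an example, take all widths equal and every block a scaled orthogonal matrix, with gain $1$ in the encoders, $\gamma$ in the fusion layer and $\sqrt M$ in the head. The value $\gamma=1$ gives the exact balance assumed by Zhang et al. (2024). Every $\gamma\in[0,1)$ is λ-balanced.

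For fixed $\lambda$'s, the λ-balanced points form a smooth manifold $\mathcal B$. It is parametrized by $V$, which is arbitrary, and by the orthogonal polar factors of the other layers. "Almost every" refers to volume on $\mathcal B$. Such a statement holds with probability one if $V$ is Gaussian and the polar factors are independent and uniform.

Constants $c,C>0$ and asymptotic notation may depend on the data, the architecture, $\bar\theta$ and any thresholds, but not on $\epsilon$. We use the time scales
$$\tau_1=1,\qquad\tau_2=\ln(1/\epsilon),\qquad\tau_k=\epsilon^{2-k}\quad(k\ge3).$$

## 3. Multi-Output Multimodal Linear Networks

Section 3.1 identifies where learning can stall. Section 3.2 gives the main result, and Section 3.3 separates its two causes. Section 3.4 compares total training times. Proofs are in the appendix.

### 3.1 Loss Landscape

At a fixed point, the gradients of the first and last layers vanish, so
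$$W_m^\top G_m=0\ \text{ for all }m,\qquad \sum_mG_mW_m^\top=0 .$$
These equations leave two openings. If $W_{m'}^\top G_m\ne0$ for some $m'\neq m$, then encoder $m$ receives a signal through an existing channel of the head. If a single term $G_mW_m^\top$ is nonzero, then the head receives a signal from an existing feature. We call $W$ a *slow map* if both openings are closed:
$$W^\top G=0,\qquad G_mW_m^\top=0\ \text{ for all }m. \tag{2}$$

Slow maps are governed by the $K\times K$ matrices
$$T_m=\Sigma_{yx_m}W_m^{*\top}=\big\langle y\,(W_m^*x_m)^\top\big\rangle ,$$
which correlate the target with each modality's share of the optimal prediction. We call the dataset *irreducible* if no nonzero proper subspace of $\operatorname{range}W^*$ is invariant under all the $T_m$.

**Proposition 1.** *(a) The slow maps are exactly the maps $\Pi_UW^*$, where $U\subseteq\operatorname{range}W^*$ is invariant under every $T_m$ and $\Pi_U$ is the orthogonal projection onto $U$. For irreducible data they are $0$ and $W^*$.*

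*(b) For every $\Sigma\succ0$, Lebesgue-almost every $\Sigma_{yx}$ is irreducible.*

With a single modality there would be one symmetric matrix $T_1$, and any set of its eigenvectors would span an invariant subspace. This gives the familiar saddles of Baldi and Hornik (1989). Two modalities generically leave none of those saddles slow.

Away from slow maps, learning proceeds on the time scale of a single chain.

**Theorem 2.** *For every dataset and every λ-balanced $\bar\theta$,*
$$\int_0^\infty\|W^\top G\|^2\,dt=O(\tau_{L_f}),\qquad\sum_m\int_0^\infty\|G_mW_m^\top\|^2\,dt=O(\tau_{L_h}). \tag{3}$$
*Consequently, $W(t)$ spends total time $O(\tau_\ell)$ outside any fixed neighborhood of the slow maps.*

### 3.2 Duration of the Partial Phase

Fix a sufficiently small $\delta>0$, depending only on the data and the architecture. Define
$$t_1=\inf\{t:\mathcal L(W(t))\le\mathcal L(0)-\delta\},\qquad t_2=\inf\{t:\mathcal L(W(t))\le\mathcal L(W^*)+\delta\}.$$
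We call $[t_1,t_2]$ the *partial phase*. During it, the network has learned something but not everything.

**Theorem 3.** *Let the dataset be irreducible.*

*(a) For every tapered $\bar\theta$, $\epsilon^{L-2}t_1$ has a finite positive limit, and $t_2-t_1=o(\epsilon^{1-\ell})$. In particular, $t_2/t_1\to1$ whenever $1<L_f<L$.*

*(b) For every λ-balanced $\bar\theta$, $t_2-t_1=O(\tau_\ell)$.*

*(c) If $\operatorname{rank}W^*\ge2$ and $\ell\ge3$, then for almost every λ-balanced $\bar\theta$,*
$$t_2-t_1=\Theta\big(\epsilon^{\,2-\max(L_f,\;L+1-L_f)}\big).$$

The condition $\ell\ge3$ excludes only $(L,L_f)=(3,2)$, where (b) gives $O(\ln\frac1\epsilon)$. So in the setting of (c), the partial phase has the smallest order exactly when $L_f$ is a nearest integer to $(L+1)/2$. For example, at depth seven the initial plateau has order $\epsilon^{-5}$, and the partial phase has the following orders.

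| $L_f$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $t_2-t_1$ | $\epsilon^{-5}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-5}$ |

On the time scale of the initial plateau, the loss of an intermediate fusion network falls to its minimum in one step, whatever the rank and spectrum of the target. One block-diagonal layer, $L_f=2$, is enough for this.

### 3.3 Unimodal Phase and Collapsed Phase

The two sides of the table have different causes. Let $M=2$. Fix a sufficiently small $\rho>0$, and then a sufficiently small $\rho'>0$. A time in $[t_1,t_2]$ is *unimodal* if $\min_m\|W_m\|\le\rho$. It is *collapsed* if it is not unimodal and $\sigma_2(W)\le\rho'$. At a collapsed time, both modalities are used but are sent to nearly one output direction. Let $t_{\rm uni}$ and $t_{\rm col}$ be the total amounts of time of each kind.

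**Theorem 4.** *Let the dataset be irreducible, with $M=2$ and $\operatorname{rank}W^*\ge2$. For every λ-balanced $\bar\theta$, we have $t_{\rm uni}=O(\tau_{L_f})$ and $t_{\rm col}=O(\tau_{L_h})$. If also $d_1=d_2=1$ and $3\le L_f\le L-2$, then for almost every λ-balanced $\bar\theta$,*
$$t_{\rm uni}=\Theta(\epsilon^{2-L_f}),\qquad t_{\rm col}=\Theta(\epsilon^{L_f+1-L}),\qquad t_{\rm uni}\,t_{\rm col}=\Theta(\epsilon^{3-L}).$$

In this range, fusing one layer earlier shortens the unimodal phase by a factor of order $1/\epsilon$. It lengthens the collapsed phase by a factor of the same order.

### 3.4 Total Training Time

A short partial phase also saves total time, because weak modes no longer wait for an escape of their own.

**Corollary 5.** *Let the dataset be irreducible with $\Sigma=I$. Let $\bar\theta$ have a zero fusion layer and orthogonal remaining layers. Then*
$$\lim_{\epsilon\to0}\epsilon^{L-2}t_2\le\frac{C}{\|\Sigma_{yx}\|}\quad(1<L_f<L),\qquad\liminf_{\epsilon\to0}\epsilon^{L-2}t_2\ge\frac{\kappa}{b}\quad(L_f\in\{1,L\}).$$
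*Here $C$ depends only on the architecture, and $\kappa=\int_0^\infty(1+\sigma^2)^{(1-L)/2}d\sigma$. For early fusion, $b$ is the smallest nonzero singular value of $\Sigma_{yx}$. For late fusion, it is the smallest nonzero singular value among the blocks $\Sigma_{yx_m}$.*

For example, take two whitened scalar inputs and $y=(x_1+\eta x_2,\ \eta x_2)$ with $0<\eta<1$. The invariant lines of $T_1$ are the axes, and those of $T_2$ are the diagonals, so the data are irreducible. Since $b\le\sqrt2\eta$, intermediate fusion is faster than both early and late fusion by a factor of at least a constant times $1/\eta$.

Irreducibility cannot be dropped. For the nearby reducible task $y=(x_1,\eta x_2)$, the same intermediate fusion network has $\liminf t_2/t_1\ge1/\eta$ (Appendix E).

## 4. Discussion

### 4.1 Scope

The sharp exponent is proved for λ-balanced initialization, and the conclusion $t_2/t_1\to1$ for tapered initialization. Independent Gaussian weights are tapered with high probability if their variances grow fast enough away from the fusion layer. We do not prove these results for typical Gaussian weights of equal variance.

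All limits are taken at fixed data and widths, and our constants are not uniform near reducible data. We do not treat nonlinear networks, finite step sizes or singular input correlations.

### 4.2 Practical Insights

A diagnostic that asks only whether each modality is used cannot detect the collapsed phase. Our results suggest monitoring the rank of the fused representation as well.

The speed of intermediate fusion also has a cost. A low-rank target with Gaussian label noise gives an irreducible dataset almost surely. Under tapered initialization, the noise is then fitted at asymptotically the same time as the signal. The window in which early stopping could separate them is a vanishing fraction of training.

# Appendix

We use three classical facts about a real polynomial $f$.

- **(F1)** It has finitely many critical values, both on Euclidean space and on the unit sphere (the semialgebraic Sard theorem).
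- **(F2)** Every trajectory of its gradient flow on the unit sphere converges (Łojasiewicz, 1984).
- **(F3)** For each ball there is a continuous increasing function $\omega$ with $\omega(0)=0$ and the following property. Any piece of a gradient trajectory in the ball along which $f$ changes by $a$ has length at most $\omega(a)$ (Kurdyka, 1998, Theorem 2).

## A. Slow Maps

**Proof of Proposition 1(a).** For any orthogonal projection $\Pi$, the map $W=\Pi W^*$ has $G=(I-\Pi)\Sigma_{yx}$. Hence
$$W^\top G=0,\qquad G_mW_m^\top=(I-\Pi)T_m\Pi .$$
So $\Pi W^*$ is slow exactly when the range of $\Pi$ is invariant under every $T_m$.

Conversely, let $W$ be slow and let $U=\operatorname{range}W$. Then $0=\Pi_UG=(\Pi_UW^*-W)\Sigma$, so $W=\Pi_UW^*$ and $U$ is invariant. The matrix $T=\sum_mT_m=\Sigma_{yx}\Sigma^{-1}\Sigma_{yx}^\top$ is symmetric, with range $R=\operatorname{range}W^*$. Thus $U=(U\cap R)\oplus(U\cap R^\perp)$. Each $T_m$ has range in $R$, so $U\cap R$ is also invariant, and it gives the same map. ∎

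**Proof of Proposition 1(b).** It suffices to prove irreducibility almost surely when $\Sigma_{yx}\Sigma^{-1/2}$ is standard Gaussian. Write its singular value decomposition as $\sum_ib_ip_iq_i^\top$. Almost surely the $b_i$ are positive and distinct. Every $T$-invariant subspace of $R$ is then spanned by some of the $p_i$.

Let $J$ be the coordinate projection onto modality 1, and put $Q=\Sigma^{1/2}J\Sigma^{-1/2}$. Then
$$p_j^\top T_1p_i=b_ib_j\,q_j^\top Qq_i .$$
For $i\ne j$, the pair $(q_i,q_j)$ is a uniform orthonormal pair, up to signs. Since $Q$ is not a multiple of the identity, $q_i$ is almost surely not an eigenvector of $Q$. Given such a $q_i$, almost surely $q_j^\top Qq_i\ne0$. So a common invariant subspace that contains one $p_i$ contains all of them. ∎

## B. Upper Bounds

### B.1 Bounded Weights and Finite Length

**Lemma 6.** *For every $\bar\theta$ and all $\epsilon\le1$, the quantities $\sup_t\|\theta\|$, $\int_0^\infty\|\dot\theta\|\,dt$ and $\int_0^\infty\|\dot\theta\|^2dt$ are at most $C$.*

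*Proof.* The loss decreases and $\Sigma\succ0$, so $W$ is bounded uniformly in $t$ and $\epsilon$. Suppose the weights are not. Then $\theta/\|\theta\|$ has a limit point of norm one whose imbalances, unused entries and total map are all zero.

At this point $HV_mE_m=0$, and zero imbalance gives
$$H^\top H=(VV^\top)^{L_h-1},\qquad E_mE_m^\top=(V_m^\top V_m)^{L_f-1}.$$
The first identity makes $H$ injective on $\operatorname{range}V$, so $V_mE_m=0$. The second then gives $V_m=0$. By balance all layers vanish, which is a contradiction.

The length bound now follows from (F3). The last integral equals the total decrease of the loss. ∎

### B.2 A Mirror Inequality for Driven Chains

Consider one chain of a λ-balanced network. Put $\Lambda_l=\epsilon^2(\lambda_1+\dots+\lambda_l)$, and define
$$\mu(\sigma)=\prod_{l=1}^{k-1}(\sigma^2+\Lambda_l)^{1/2},\qquad\phi(\sigma)=\int_0^\sigma\frac{d\xi}{\mu(\xi)} .$$
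Since $\lambda_1>0$, we have $\phi(\sigma)=O(\tau_k)$ for bounded $\sigma$.

The layers $Z_2,\dots,Z_k$ are invertible. Write their polar decompositions as $Z_l=O_l(Z_l^\top Z_l)^{1/2}$, and set $Y=O_k\cdots O_2Z_1$. Let $\Phi$ be obtained from $Y$ by applying $\phi$ to its singular values. Because $\phi$ is odd and real analytic, $\Phi$ is a smooth function of the layers.

**Lemma 7.** *Along the flow,*
$$\operatorname{tr}(X^\top\dot\Phi)\ge\tfrac12\|X\|^2 . \tag{4}$$
*Moreover, each singular value $\sigma$ of $Z_1$ satisfies $|\dot\sigma|\le\mu(\sigma)\|X\|$ at almost every time.*

*Proof.* Put $Y_l=O_l\cdots O_2Z_1$. Induction on $l$ gives
$$Z_{l+1}^\top Z_{l+1}=Y_lY_l^\top+\Lambda_lI,\qquad Z_{l+1}Z_{l+1}^\top=Y_{l+1}Y_{l+1}^\top+\Lambda_lI. \tag{5}$$
Hence $Z_{l+1}Y_l=Y_{l+1}(Y^\top Y+\Lambda_lI)^{1/2}$. The product $P=Z_k\cdots Z_1$ therefore has the singular vectors of $Y$, with singular values $\sigma\mu(\sigma)$.

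Now $Y^\top Y=Z_1^\top Z_1$, and $YY^\top-Z_kZ_k^\top$ is constant. So (1) gives
$$\tfrac{d}{dt}(Y^\top Y)=P^\top X+X^\top P,\qquad\tfrac{d}{dt}(YY^\top)=XP^\top+PX^\top. \tag{6}$$

We prove (4) for an arbitrary matrix $X$ in (1). Both sides are continuous in the layers, so we may assume that the singular values $\sigma_i$ of $Y$ are positive and distinct. Use the singular bases at the given instant, and pad with zeros to make the matrices square. Write $\mu_i=\mu(\sigma_i)$ and $\phi_i=\phi(\sigma_i)$.

On the diagonal, (6) gives $\dot Y_{ii}=\mu_iX_{ii}$, so $\dot\Phi_{ii}=X_{ii}$. For $\sigma_i>\sigma_j\ge0$, adding and subtracting the $(i,j)$ entries of the two equations in (6) gives
$$\dot Y_{ij}\pm\dot Y_{ji}=\frac{\sigma_i\mu_i\pm\sigma_j\mu_j}{\sigma_i\pm\sigma_j}\,(X_{ij}\pm X_{ji}).$$
Differentiating the singular value decomposition gives
$$\dot\Phi_{ij}\pm\dot\Phi_{ji}=\frac{\phi_i\mp\phi_j}{\sigma_i\mp\sigma_j}\,(\dot Y_{ij}\pm\dot Y_{ji}).$$
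For either sign, the first quotient is at least $\mu_i/2$, because $0\le\mu_j\le\mu_i$. The second quotient is an average of $1/\mu$ over a subinterval of $[-\sigma_i,\sigma_i]$, so it is at least $1/\mu_i$.

Thus the symmetric and antisymmetric parts of each pair $(X_{ij},X_{ji})$ are multiplied by factors of at least $\frac12$. Entries with $\sigma_i=\sigma_j=0$ lie in the padding and vanish. Summing over pairs proves (4).

For the last claim, the trajectory is analytic in time. So at almost every time, $\dot\sigma=p^\top\dot Z_1q$ for a pair $p,q$ of singular vectors belonging to $\sigma$. By (5), $\|Z_k\cdots Z_2\,p\|=\mu(\sigma)$. The bound follows from (1). ∎

### B.3 Time Spent Away from Slow Maps

**Proof of Theorem 2.** Each signal $X$ is a polynomial in $\theta$. By Lemma 6, it is bounded and has bounded total variation, uniformly in $\epsilon$. Integrating (4) by parts gives
$$\frac12\int_0^\infty\|X\|^2dt\le\sup_t\|\Phi\|\Big(2\sup_t\|X\|+\int_0^\infty\|\dot X\|\,dt\Big)=O(\tau_k).$$
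Since the weights are bounded,
$$\|W^\top G_m\|\le C\|H^\top G_m\|,\qquad\|G_mW_m^\top\|\le C\|G_mE_m^\top\|. \tag{7}$$
Applying the integral bound to the encoder chains and to the head chain proves (3).

Outside a neighborhood of the slow maps, and within the bounded region visited by $W$, the sum of the integrands in (3) is at least some $c>0$. This gives the time bound. ∎

**Upper bounds in Theorem 3.** We take $2\delta<\mathcal L(0)-\mathcal L(W^*)$. During the partial phase, $W$ lies in the compact set
$$\mathcal K=\{W:\ \mathcal L(W^*)+\delta\le\mathcal L(W)\le\mathcal L(0)-\delta\}.$$
For irreducible data, $\mathcal K$ contains no slow map. Theorem 2 therefore gives (b).

Now let $\bar\theta$ be tapered. By conservation of the imbalances, every layer other than $V$ has smallest singular value at least $c\epsilon$. On $\mathcal K$, compactness and (7) give an $m$ with $\|H^\top G_m\|\ge c$ or $\|G_mE_m^\top\|\ge c$. Since $\dot V_m=H^\top G_mE_m^\top$, in either case
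$$\|\dot\theta\|\ge c\,\epsilon^{\ell-1}.$$

Let $N$ be the number of critical values of the loss as a function of $\theta$, which is finite by (F1). Fix $a>0$. When the loss is at distance at least $a$ from all of these values, the gradient is bounded below independently of $\epsilon$. Such times total $O(1)$. The remaining times are covered by $N$ intervals, on each of which the path has length at most $\omega(2a)$ by (F3). Therefore
$$\limsup_{\epsilon\to0}\ \epsilon^{\ell-1}(t_2-t_1)\le CN\omega(2a).$$
Letting $a\to0$ gives $t_2-t_1=o(\epsilon^{1-\ell})$. Lemma 8 below completes (a), since $\ell\le L-1$ for intermediate fusion. ∎

## C. The First Transition

### C.1 When Does It Occur?

Let $F(\theta)=\operatorname{tr}(\Sigma_{yx}^\top W(\theta))$, a homogeneous polynomial of degree $L$. For tapered $\bar\theta$, consider
$$\frac{d\vartheta}{ds}=\nabla F(\vartheta),\qquad\vartheta(0)=\bar\theta. \tag{8}$$
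This is (1) with $G$ replaced by $\Sigma_{yx}$, so it conserves the imbalances. With $\hat\vartheta=\vartheta/\|\vartheta\|$, we have
$$\frac{dF}{ds}\ge\sum_m\|H^\top\Sigma_{yx_m}E_m^\top\|^2\ge c,\qquad\frac{d\|\vartheta\|}{ds}=L\,F(\hat\vartheta)\,\|\vartheta\|^{L-1}. \tag{9}$$
The norm does not grow while $F\le0$, so the solution exists until $F$ is positive.

In the time $d\varsigma=\|\vartheta\|^{L-2}ds$, the direction $\hat\vartheta$ follows gradient ascent of $F$ on the unit sphere. Hence $F(\hat\vartheta)$ is nondecreasing, and (9) forces blow-up at a finite time $s_*$. By (F2), $\hat\vartheta$ converges to a point $\theta^*$ with
$$\nabla F(\theta^*)=\nu\theta^*,\qquad\nu=LF(\theta^*)>0.$$
All imbalances of $\theta^*$ are zero. Also $F(\theta^*)\ge f_0$, where $f_0$ is the smallest positive critical value of $F$ on the sphere, which exists by (F1).

**Lemma 8.** *Let $\bar\theta$ be tapered and $\delta$ sufficiently small. Fix $s<s_*$ sufficiently close to $s_*$, and put $t'=\epsilon^{2-L}s$. For small $\epsilon$, we have $t'<t_1$, and $u=\|\theta\|$ satisfies*
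$$\dot u\ge\tfrac14Lf_0\,u^{L-1}\quad\text{on }[t',t_1]. \tag{10}$$
*Moreover, $\epsilon^{L-2}t_1\to s_*$.*

*Proof.* On bounded sets, $\theta(\epsilon^{2-L}s)/\epsilon$ solves (8) up to an error $O(\epsilon^L)$. It therefore converges to $\vartheta$ uniformly on compact subsets of $[0,s_*)$. In particular, $t'<t_1$.

Let $\Delta=\mathcal L(0)-\mathcal L(W)=F-\frac12\operatorname{tr}(W\Sigma W^\top)$. Euler's identity gives
$$u\dot u=L\big(\Delta-\tfrac12\operatorname{tr}(W\Sigma W^\top)\big)\ge L(\Delta-C_0u^{2L}),$$
where $C_0$ depends only on the data and the architecture. Also $\dot\Delta=\|\dot\theta\|^2\ge\dot u^2$. While $\dot u>0$, these inequalities give $d\Delta/du\ge L(\Delta-C_0u^{2L})/u$. Equivalently,
$$\Delta/u^L+C_0u^L\quad\text{is nondecreasing.}$$

For $s$ near $s_*$ and $\epsilon$ small, $\Delta/u^L\ge3f_0/4$ at time $t'$. Define $u_*$ by $C_0u_*^L=f_0/4$. By continuity, both $\Delta/u^L\ge f_0/2$ and the inequality in (10) persist until $u=u_*$. If $\delta\le f_0u_*^L/2$, then $t_1$ occurs no later than that.

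Integrating (10) gives $0\le t_1-t'\le Cu(t')^{2-L}$. So every limit point of $\epsilon^{L-2}t_1$ lies in $[s,\ s+C\|\vartheta(s)\|^{2-L}]$. Let $s\to s_*$. ∎

### C.2 What Is Learned in It?

Let $r_f$ be the second largest of the operator norms $\|V_m\|_{\rm op}$, and let $r_h=\sigma_2(V)$. They measure the second modality and the second channel. Call a limit direction $\theta^*$ *tied* if either

- $L_f\ge3$ and $r_f(\theta^*)>0$, or
- $L_h\ge3$ and $r_h(\theta^*)>0$.

**Lemma 9.** *For almost every $\bar\theta\in\mathcal B$, the direction $\theta^*$ is not tied.*

The usual avoidance of strict saddles (Lee et al., 2016) is not enough here, because $\mathcal B$ has measure zero in weight space. We use the conservation laws to transfer the argument to $\mathcal B$.

*Proof.* **Step 1: tied directions are unstable.** In the first kind of tie, choose two nonzero encoder chains. In the second kind, balance lets us write the head chain as $Z_l=\sum_i\sigma_i\,p_{l,i}\,p_{l-1,i}^\top$ with orthonormal families $(p_{l,i})_i$, and we choose two nonzero modes $i$.

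In either case we have two orthogonal parts of $\theta^*$. Part $i$ consists of $k\ge3$ factors with a common norm $a_i>0$. Multiplying part $i$ by $\alpha_i$ turns $F-\frac\nu2\|\theta\|^2$ into
$$\text{const}+\sum_{i=1}^2\Big(F_i\,\alpha_i^k-\frac{k\nu}2a_i^2\alpha_i^2\Big)$$
for some numbers $F_i$. Stationarity at $\alpha_i=1$ gives $F_i=\nu a_i^2$. The second derivatives there are $k(k-2)\nu a_i^2>0$.

The Hessian of $F-\frac\nu2\|\theta\|^2$ is thus positive definite on a plane. This plane meets the tangent space of the sphere nontrivially. Hence the Hessian $\mathcal H$ of $F$ on the sphere has a positive eigenvalue at $\theta^*$.

**Step 2: a uniform right inverse.** Let $D(\theta)$ collect all the imbalances. We claim that on $\mathcal B$, the differential $dD$ has a right inverse of norm at most $C$.

Given symmetric targets $S_l$, we choose variations $\zeta_l$ of the layers successively along each chain, starting with $\zeta_1=0$. For $Z=Z_{l+1}$, we must solve
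$$\zeta^\top Z+Z^\top\zeta=S',\qquad S'=S_l+\zeta_lZ_l^\top+Z_l\zeta_l^\top .$$
In the singular bases of $Z$, take $\zeta_{ij}=S'_{ij}/(\sigma_i+\sigma_j)$. The singular values of $Z$ are bounded below on $\mathcal B$, so $\|\zeta\|\le C\|S'\|$. Also $\|\zeta Z^\top+Z\zeta^\top\|=\|S'\|$. The claim follows by induction.

Since $T_\vartheta\mathcal B=\ker dD(\vartheta)$, every vector $\zeta$ satisfies
$$\operatorname{dist}(\zeta,T_\vartheta\mathcal B)\le C\,\|dD(\vartheta)\zeta\|\qquad(\vartheta\in\mathcal B). \tag{11}$$

**Step 3: an expanding cone.** From now on we use the time $\varsigma$, that is, the vector field $\nabla F/\|\vartheta\|^{L-2}$. Its flow is complete, conserves $D$, and projects to the flow on the sphere.

Take normal coordinates on the sphere at a tied $\theta^*$. Split vectors as $v=v^++v^-$ along the positive and the nonpositive eigenspaces of $\mathcal H$. Let $a$ be the smallest positive eigenvalue, and put $g(v)=\|v^+\|-\|v^-\|$. Choose a small coordinate ball $\mathcal U$ on which the Jacobian of the vector field is within $a/6$ of $\mathcal H$ in operator norm.

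Let $v$ be the difference of two orbits in $\mathcal U$, or a solution of the linearized equation along one such orbit. Whenever $g(v)>0$, we have $\|v\|\le\sqrt2\|v^+\|$. Hence, almost everywhere on such times,
$$\frac{d}{d\varsigma}g(v)\ge a\|v^+\|-\frac a3\|v\|\ge\frac a2\,g(v). \tag{12}$$

**Step 4: the trapped set is null.** Let $\Gamma\subseteq\mathcal B$ be the set of points whose direction stays in $\mathcal U$ for all $\varsigma\ge0$. Let $\pi$ send a point to the coordinates of its direction. Since $\mathcal U$ is bounded, (12) gives $g(\pi\vartheta'-\pi\vartheta)\le0$ for all $\vartheta,\vartheta'\in\Gamma$.

Suppose $\Gamma$ has positive volume, and start an orbit $\vartheta(\varsigma)$ at a point of $\Gamma$ that is a density point. The flow acts on $\mathcal B$ by diffeomorphisms and maps $\Gamma$ into itself, so every $\vartheta(\varsigma)$ is a density point. At a density point, every tangent direction is a limit of secants to points of $\Gamma$. Therefore
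$$g(d\pi\,\xi)\le0\quad\text{for all }\xi\in T_{\vartheta(\varsigma)}\mathcal B. \tag{13}$$

Now take a solution $\zeta(\varsigma)$ of the linearized equation in the full weight space, with $g(d\pi\,\zeta(0))>0$. By (12), $g(d\pi\,\zeta)\to\infty$.

On the other hand, $dD(\vartheta)\zeta$ is constant, because $D$ is conserved. By (11), $\zeta$ stays within bounded distance of $T_\vartheta\mathcal B$. Since $g$ is Lipschitz and $\|d\pi\|\le C/\|\vartheta\|\to0$, inequality (13) gives $\limsup g(d\pi\,\zeta)\le0$. This is a contradiction, so $\Gamma$ is null.

Countably many balls $\mathcal U$ cover the tied directions. An orbit whose limit direction is tied lies in one of the corresponding sets $\Gamma$ at some integer time. Its initial point therefore belongs to a countable union of null sets. ∎

### C.3 How Long Does the Rest Have to Wait?

Let $(r,k,\chi)$ denote one of the two triples
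$$\big(r_f,\ L_f,\ \max_m\|G_m^\top H\|\big),\qquad\big(r_h,\ L_h,\ \|[G_1E_1^\top,\dots,G_ME_M^\top]\|\big).$$

**Lemma 10.** *Let $k\ge3$, and let $\bar\theta\in\mathcal B$ have a limit direction that is not tied. Then $r(t_1)=O(\epsilon)$. Moreover, fix $r_0>0$. For small $\epsilon$, any time $t\ge t_1$ with $r(t)\ge r_0$ satisfies*
$$\int_{t_1}^t\chi\ge c\,\epsilon^{2-k},\qquad\text{and hence}\qquad t-t_1\ge c\,\epsilon^{2-k}. \tag{14}$$

*Proof.* Lemma 7 gives $|\dot r|\le C(r+\epsilon)^{k-1}\chi$ almost everywhere. So $\beta=(r+\epsilon)^{2-k}$ satisfies $|\dot\beta|\le C\chi$.

We have $\chi\le Cu^{L-k}$. With $t'$ as in Lemma 8, inequality (10) then gives
$$|\beta(t_1)-\beta(t')|\le C\int_{u(t')}^\infty u^{1-k}\,du\le C_1\,u(t')^{2-k},$$
where $C_1$ does not depend on $s$. On the other hand,
$$\lim_{\epsilon\to0}\frac{\beta(t')}{u(t')^{2-k}}=\left(\frac{\|\vartheta(s)\|}{r(\vartheta(s))+1}\right)^{k-2}.$$
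The right side tends to infinity as $s\to s_*$, because $r(\theta^*)=0$. Fix $s$ so that it exceeds $2C_1$. For small $\epsilon$,
$$\beta(t_1)\ge\tfrac12\beta(t')\ge c\,\epsilon^{2-k}.$$
This says that $r(t_1)=O(\epsilon)$.

If $r(t)\ge r_0$, then $\beta(t)=O(1)$, and $|\dot\beta|\le C\chi$ gives the first bound in (14). The second follows because $\chi$ is bounded. ∎

**Proof of Theorem 3(c).** At least two blocks $W_m^*$ are nonzero. Otherwise every $T_m$ would equal $0$ or $T$, and an eigenvector of $T$ would span a proper invariant subspace of $\operatorname{range}W^*$.

For small $\delta$, the map $W(t_2)$ is close to $W^*$. Since $\|W_m\|\le C\|V_m\|_{\rm op}$ and $\sigma_2(W)\le C\sigma_2(V)$, both $r_f(t_2)$ and $r_h(t_2)$ are at least some $r_0>0$. Lemmas 9 and 10 with $k=\ell$ give $t_2-t_1\ge c\,\epsilon^{2-\ell}$. Part (b) is the matching upper bound. ∎

## D. Unimodal and Collapsed Times

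**Proof of Theorem 4.** In each chain, (1) gives $\dot Z_kZ_k^\top=XP^\top$. Applying this to the head and to the encoders yields
$$\|GW^\top\|+\sum_m\|W_m^\top G_m\|\le C\|\dot\theta\|. \tag{15}$$
By Lemma 6, the square of the left side has integral $O(1)$.

**Upper bound on $t_{\rm uni}$.** If one block of $W$ vanishes, then each $G_mW_m^\top$ equals $0$ or $GW^\top$. The compact set $\mathcal K$ contains no slow map. Hence there is $c_0>0$ such that, for all sufficiently small $\rho$,
$$\|W^\top G\|+\|GW^\top\|\ge c_0\quad\text{at unimodal times.} \tag{16}$$
Squaring and integrating, and using (3) and (15), gives $t_{\rm uni}=O(\tau_{L_f})$.

**Upper bound on $t_{\rm col}$.** Suppose $W$ has rank one and both blocks are nonzero. Then $W_m$ and $W$ have the same range, so $W_m^\top G_m=0$ implies $W^\top G_m=0$. By compactness, for sufficiently small $\rho'$,
$$\sum_m\big(\|W_m^\top G_m\|+\|G_mW_m^\top\|\big)\ge c\quad\text{at collapsed times.}$$
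Now (3) and (15) give $t_{\rm col}=O(\tau_{L_h})$.

For the lower bounds, take $\bar\theta$ outside the null set of Lemma 9.

**Lower bound on $t_{\rm uni}$.** For small $\rho$, the time $t_2$ is not unimodal. We have $\min_m\|W_m\|\le Cr_f$. By Lemma 10, all times in $[t_1,\ t_1+c\,\epsilon^{2-L_f}]$ are therefore unimodal.

**Lower bound on $t_{\rm col}$.** Since $d_1=d_2=1$, the head signal is $X=[g_1e_1^\top,\ g_2e_2^\top]$. Here $g_m$ and $e_m$ are the first columns of $G_m$ and $E_m$. We claim that
$$\|X\|\le C\|\dot\theta\|\quad\text{at unimodal times.} \tag{17}$$

Because $X$ is bounded, we need only consider times with $\|\dot\theta\|\le c_1$, for a small constant $c_1$. By symmetry, assume $\|W_2\|\le\rho$, so that $\|W_2^\top G\|\le C\rho$. For small $\rho$ and $c_1$, (15) and (16) give $\|W_1^\top G_2\|\ge c_0/2$. Consequently $\|H^\top g_2\|\ge c$ and $\|W_1\|\ge c$.

From $\|\dot V_2\|=\|H^\top g_2\|\,\|e_2\|$ we get $\|e_2\|\le C\|\dot\theta\|$, and hence $\|W_2\|\le C\|\dot\theta\|$. Then (15) gives
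$$\|g_1\|\,\|W_1\|\le\|GW^\top\|+\|g_2\|\,\|W_2\|\le C\|\dot\theta\|.$$
Both blocks of $X$ are thus at most $C\|\dot\theta\|$, which proves (17).

Let $t_3$ be the first time after $t_1$ at which $\sigma_2(W)=\rho'$. For small $\rho'$, we have $t_3\le t_2$. Every time in $[t_1,t_3]$ is unimodal or collapsed, and Lemma 10 gives
$$\int_{t_1}^{t_3}\|X\|\,dt\ge c\,\epsilon^{2-L_h}.$$
By (17) and Lemma 6, the unimodal times contribute only $O(1)$ to this integral. Since $X$ is bounded, $t_{\rm col}\ge c\,\epsilon^{2-L_h}=c\,\epsilon^{L_f+1-L}$. ∎

## E. Total Training Time

**Proof of Corollary 5.** The initialization is λ-balanced, with $\lambda_1=1$ and all other $\lambda_l=0$.

**Intermediate fusion.** By Theorem 3(a) and Lemma 8, $\epsilon^{L-2}t_2\to s_*$. Scaling $\Sigma_{yx}$ scales $s_*$ inversely, so we may assume $\|\Sigma_{yx}\|=1$. There is then an $s_0>0$, depending only on the architecture, such that $\|\vartheta\|\le2\|\bar\theta\|$ on $[0,s_0]$.

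All singular values of $H$ and $E_m$ are at least one along (8). So (9) gives $dF/ds\ge1$, and $F(\bar\theta)=0$. Hence $F(\hat\vartheta(s_0))\ge s_0(2\|\bar\theta\|)^{-L}$. Since $\|\vartheta\|\ge1$ and $F(\hat\vartheta)$ is nondecreasing, the second equation in (9) bounds $s_*$ in terms of the architecture alone.

**Early and late fusion.** Under early fusion, the network is a single chain of length $L$. Under late fusion with $\Sigma=I$, it consists of $M$ independent chains of length $L$.

In each such chain, rotate the inputs and outputs so that its target is diagonal. Then rotate the hidden coordinates so that $Z_2,\dots,Z_L$ start at $\epsilon I$. Since $Z_1(0)=0$, all layers stay diagonal. The entry $\sigma$ of $Z_1$ that belongs to a target singular value $b$ obeys
$$\dot\sigma=\mu(\sigma)\big(b-\sigma\mu(\sigma)\big),\qquad\mu(\sigma)=(\sigma^2+\epsilon^2)^{(L-1)/2},\qquad\sigma(0)=0. \tag{18}$$
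If $\delta<b^2/8$, then $\sigma\mu(\sigma)\ge b/2$ at time $t_2$, so $\sigma(t_2)\ge c$. Therefore
$$t_2\ge\phi(c)/b=(\kappa-o(1))\,\epsilon^{2-L}/b .\qquad∎$$

**The reducible example.** Let $y=(x_1,\eta x_2)$, with the same initialization and any intermediate $L_f$. Rotate the hidden coordinates so that all layers other than $V$ start at $\epsilon I$. Then those layers stay diagonal, and only the $(m,1)$ entry of $V_m$ becomes nonzero. The two entries obey (18), with $b=1$ and $b=\eta$.

The blow-up time of (8) is thus $s_*=\kappa$, so $t_1=(\kappa+o(1))\,\epsilon^{2-L}$ by Lemma 8. As above, $t_2\ge(\kappa-o(1))\,\epsilon^{2-L}/\eta$. Hence $\liminf t_2/t_1\ge1/\eta$.
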